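\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\Put}{\textsf{Put}\xspace}
\newcommand{\Take}{\textsf{Take}\xspace}
\newcommand{\Steal}{\textsf{Steal}\xspace}
\newcommand{\Read}{\textsf{Read}\xspace}
\newcommand{\Write}{\textsf{Write}\xspace}
\newcommand{\RAW}{\textsf{Read-After-Write}\xspace}
\newcommand{\Left}{\textsf{Left}\xspace}
\newcommand{\Age}{\textsf{Age}\xspace}
\newcommand{\Collect}{\textsf{Collect}\xspace}
\newcommand{\epty}{\textsf{empty}\xspace}
\newcommand{\LEASE}{\textsf{WS-LEASE}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Read/Write Fence-Free Work-Stealing with Multiplicity\\ Needs Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

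\begin{document}
\maketitle

\begin{abstract}
\emph{Work-stealing with multiplicity} lets concurrent operations extract the same task. With this relaxation, \Put, \Take and \Steal can be implemented from \Read/\Write instructions and without \RAW patterns. The known algorithms, however, number the tasks with counters that grow forever. This paper asks whether the memory can be bounded when the number of waiting tasks is bounded. We consider deterministic algorithms for $n$ processes that extract tasks in FIFO order.

The answer is negative. For $n\ge3$, no algorithm with finite shared memory has a \Read/\Write \Steal free of \RAW patterns, even if at most two tasks are ever waiting. With $B$ bits of shared memory and $t$ steps per \Steal, a pattern can be forced once every $O(t4^B)$ insertions. An exponential interval is attainable: for capacity $K$ and any $W>K$, we give a wait-free algorithm with $O(n\log W)$ bits, plus room for $K+1$ tasks, in which the owner needs no fences and each thief executes at most one pattern per $W$ insertions.

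Three more lower bounds hold when \Steal is \Read/\Write and free of these patterns. If an operation is never interrupted while reading, finite memory still forces a \Take that reads and then writes to place $n-1$ fences among its writes. For sequentially-exact algorithms with \emph{weak} multiplicity, finite memory forces \Take to access $\min\{K,n-1\}$ registers. Moreover, if \Take is fence-free in such an algorithm, the shared memory and the owner together need $\Omega(2^w)$ bits for tasks of $w$ bits.
\end{abstract}

\section{Introduction}

\subsubsection*{Context}

In \emph{work-stealing}, a process called the \emph{owner} keeps a collection of tasks. It inserts tasks with \Put and extracts them with \Take, and the other processes, the \emph{thieves}, extract them with \Steal. Attiya et al.~\cite{AGHKMV11} proved that if each task is to be extracted exactly once, then some operation must use an atomic read-modify-write instruction or a \RAW pattern. The latter requires a costly fence on real machines.

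Casta\~neda and Pi\~na~\cite{CP21} avoid both mechanisms in all three operations by relaxing the specification. In work-stealing with \emph{multiplicity}, several operations may extract the same task if they are concurrent. With \emph{weak multiplicity} they need not be concurrent, but no process extracts a task twice. Their algorithm for the first relaxation, \textsf{WS-MULT}, has no \RAW patterns. Their algorithm for the second, \textsf{WS-WMULT}, has no fences at all and takes a constant number of steps.

Both algorithms give each task a new index and a new array entry. Their memory therefore grows with the number of tasks \emph{ever inserted}, even when only a few are waiting at a time. A work-stealing queue is a long-lived object, and one would like it to run forever in a fixed amount of memory. Unbounded counters can often be removed from \Read/\Write algorithms, for instance with bounded time-stamps~\cite{DS97}. This leads to our question: can work-stealing with multiplicity run in finite memory and remain free of fences?

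\subsubsection*{Contributions}

We show that it cannot, and we determine how the frequency of fences depends on the memory. The lower bounds are for deterministic solo-terminating algorithms whose \Steal uses only \Read/\Write instructions. They put no restriction on the number or width of the registers, other than the stated bound on the total memory.

First, we prove that for $n\ge 3$ processes every finite-memory algorithm for work-stealing with multiplicity has a \RAW pattern in \Steal (Theorem~\ref{thm:main}). Two task values and two waiting tasks suffice for the proof, and the owner may use any instructions. If the shared memory has $B$ bits and \Steal takes at most $t$ steps, there is an infinite execution with a pattern every $t4^B+1$ insertions.

We complement this with \LEASE, a wait-free algorithm of capacity $K$ whose operations take $O(n)$ steps (Theorem~\ref{thm:alg}). For any $W>K$ it uses $O(n\log W)$ bits besides the tasks. The owner needs no fences, and each thief executes at most one \RAW pattern per $W$ insertions. Thus, when the other parameters are fixed, the optimal number of patterns per insertion is $2^{-\Theta(B)}$.

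The impossibility proof suspends a thief between its reads, so one might hope to escape it by letting an interrupted operation abort. This has a high price. Even if reads are never interrupted, a finite-memory algorithm without \RAW patterns needs $n-1$ fences among the \emph{writes} of a single \Take (Theorem~\ref{thm:batches}). The theorem holds for all $n\ge2$, so it also rules out fence-free algorithms for two processes.

Finally, we consider sequentially-exact algorithms for weak multiplicity whose \Steal has no \RAW patterns. Neither of the two main properties of \textsf{WS-WMULT} survives in a small memory. With finite memory and capacity $K$, some \Take accesses $\min\{K,n-1\}$ registers (Theorem~\ref{thm:steps}). If \Take is fence-free, then the shared memory and the owner's local memory together need a number of bits linear in the number of \emph{possible} task values (Theorem~\ref{thm:universe}). We do not settle whether weak multiplicity admits a slow and large finite-memory algorithm without \RAW patterns.

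\subsubsection*{Related Work}

Multiplicity was introduced for queues and stacks in~\cite{CRR20}, with algorithms that also use unbounded memory. Other ways of saving fences are idempotent work-stealing~\cite{MVS09}, whose \Steal uses \textsf{Compare\&Swap}, and the assumption of bounded store buffers~\cite{MA14}.

The lower bounds of~\cite{AGHKMV11} and their generalization in~\cite{CCDL24} rest on the fact that an operation without \RAW patterns can be paused between its reads and its writes without anyone noticing. We use the same fact. Those bounds hold regardless of the size of the memory, so they cannot apply to objects that have such algorithms with unbounded memory. Attiya, Hendler and Woelfel~\cite{AHW15} prove a logarithmic trade-off between fences and remote memory references when writes can be reordered. As they do, we hide buffered writes by letting them be overwritten.

The closest earlier results on finite memory are of two kinds. Lamport~\cite{L86} showed that a reader must write in order to build an atomic register from finitely many bounded regular ones; see~\cite{R17} for a related result. The idea of feeding a reader values from different moments, used in Theorem~\ref{thm:main}, comes from there. In our setting every operation may write, and the order of its reads and writes is what matters. Aghazadeh and Woelfel~\cite{AW15} combine repeated memory states with covering arguments~\cite{BL93} to show that ABA detection needs $n-1$ bounded registers. There a finite solution exists and the question is its size. Our Lemma~\ref{lem:replay} exploits repeated states in a similar spirit.

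\LEASE combines several known ideas: handshakes~\cite{AADGMS93}, leases~\cite{GC89}, announcing oneself before reading, as with hazard pointers~\cite{M04}, and renewing the announcement only when a clock has advanced, as with hazard eras~\cite{RC17}. Here the clock is itself finite.

\subsubsection*{Organization}

Section~\ref{sec:prelim} gives the model and the specifications. Section~\ref{sec:mult} proves the impossibility result and presents \LEASE. Section~\ref{sec:writes} studies fences among writes, and Section~\ref{sec:weak} treats weak multiplicity. Section~\ref{sec:final} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Model of Computation}

We work in the model of~\cite{CP21}. There are $n\ge2$ asynchronous processes that communicate through atomic registers. Process $p_0$ is the owner and $p_1,\dots,p_{n-1}$ are the thieves. Algorithms are deterministic and \emph{solo-terminating}: an operation that runs alone from any point eventually returns. \Steal uses only \Read and \Write. In the lower bounds, \Put and \Take may use any instructions unless we say otherwise.

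A \emph{memory state} gives the values of all shared registers. It does not include the local states of the processes, which may be unbounded. A finite execution is \emph{quiescent} if it has no pending operation, and an execution is \emph{sequential} if no two operations overlap.

An operation has a \emph{\RAW pattern} if, after its first write, it reads a register that it has not written. This is also a \RAW pattern in the sense of~\cite{AGHKMV11}, so our lower bounds apply to that notion. The \emph{read phase} of a \Read/\Write operation consists of its invocation and the reads that precede its first write. The rest, including the response, is its \emph{write phase}. We use two facts throughout.
\begin{itemize}
\item[(F1)] A read phase does not change the memory, so the other processes cannot tell whether it has been executed.
\item[(F2)] If a write phase runs without interruption and has no \RAW pattern, it reads only its own writes. It would therefore perform the same writes and give the same response starting from any memory state.
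\end{itemize}

To count fences among writes, we say that an operation \emph{uses $f$ batches} if it consists of a read phase followed by $f$ batches of writes, some possibly empty. The writes of one batch go to distinct registers, and the scheduler may execute them in any order. Consecutive batches are separated by a fence. We call an operation \emph{fence-free} if it uses one batch. Every operation of \textsf{WS-WMULT} has this form.

\subsubsection*{Correctness Conditions}

Tasks are drawn from a set $U$ with at least two elements, and the same value may be inserted many times. An execution is \emph{set-linearizable}~\cite{N94} if its completed operations, and possibly some pending ones, can be arranged in a sequence of \emph{concurrency classes} that obeys the specification, with $op$ in an earlier class than $op'$ whenever $op$ returns before $op'$ is invoked. It is \emph{linearizable}~\cite{HW90} if this can be done with singleton classes. The next two definitions restate those of~\cite{CP21}.

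\begin{definition}[Multiplicity]
The state is a FIFO queue, initially empty. A class is one of the following:
\begin{enumerate}
\item a single $\Put(x)$, which appends $x$;
\item a nonempty set of \Take/\Steal operations of distinct processes, which removes the first task, and whose operations all return that task;
\item a single \Take or \Steal that returns \epty, provided the queue is empty.
\end{enumerate}
\end{definition}

\begin{definition}[Weak multiplicity]
The state consists of the tasks $x_1,\dots,x_T$ inserted so far and a cursor $h_i$ for each process, initially $0$. Let $H=\max_i h_i$. A \Put appends a task. A \Take/\Steal of $p_i$ does one of the following:
\begin{enumerate}
\item it \emph{takes a position} $j$ with $h_i<j\le\min\{H+1,T\}$, sets $h_i=j$ and returns $x_j$;
\item provided $H=T$, it sets $h_i=T$ and returns \epty.
\end{enumerate}
\end{definition}

Note that $H$ grows only when an operation takes position $H+1$. As in~\cite{CP21}, algorithms for weak multiplicity are required to be \emph{sequentially-exact}: in sequential executions they behave as an ordinary FIFO queue.

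It remains to say when few tasks are waiting.

\begin{definition}[$K$-bounded execution]
The \emph{balance} of the owner is the number of \Put operations it has invoked minus the number of its \Take operations that returned a task, both counted since the last \Take that returned \epty (or since the start). An execution is \emph{$K$-bounded} if the balance never exceeds $K$.
\end{definition}

In a $K$-bounded execution the owner itself knows that at most $K$ tasks are waiting. Our lower bounds require correctness only in such executions. Our algorithm meets a stronger requirement. It has \emph{capacity $K$}: it is correct in all executions for the specification in which a \Put applied to a queue of $K$ tasks returns \textsf{false} and has no effect. That case never arises in a $K$-bounded execution.

The owner \emph{drains} the queue by calling \Take alone until it gets \epty. Under either specification this ends after finitely many calls, and it resets the balance to $0$.

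\section{Work-Stealing with Multiplicity in Finite Memory}\label{sec:mult}

\subsection{\RAW Patterns Are Unavoidable}

The idea is to show a thief an empty queue that never existed. Suppose another thief is about to remove the only task. We delay its writes until the owner has inserted a second task and taken the first. The queue is then never empty. Nevertheless, every register value that would have described the empty queue appears in the memory at some moment. With finite memory these moments recur, and a slow thief can be made to collect exactly those values.

\begin{theorem}\label{thm:main}
Let $n\ge3$, and let $\mathcal A$ be an algorithm for work-stealing with multiplicity that is set-linearizable in $2$-bounded executions. Suppose that at most $S<\infty$ memory states occur in those executions.
\begin{enumerate}
\item In some $2$-bounded execution, a \Steal has a \RAW pattern.
\item Suppose also that a \Steal running alone after a quiescent execution takes at most $t$ steps. Then there is an infinite $2$-bounded execution made of consecutive segments, each containing at most $tS^2+1$ \Put operations and a \Steal with a \RAW pattern.
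\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ and $q$ be two thieves and let $a\ne b$ be two tasks. Set $x_k=a$ for odd $k$ and $x_k=b$ for even $k$. After any quiescent $2$-bounded execution, the owner drains the queue and executes $\Put(x_1)$. We then run \emph{rounds}. In round $k=1,2,\dots$:
\begin{enumerate}
\item[(i)] $p$ executes the read phase of a \Steal;
\item[(ii)] the owner executes $\Put(x_{k+1})$ and then \Take;
\item[(iii)] $p$ executes the write phase of its \Steal.
\end{enumerate}
Suppose that no \Steal in the rounds considered below has a \RAW pattern.

We claim that, in every set-linearization, the queue consists of $x_k$ alone at the start of round $k$ and is nonempty throughout the round. The first statement holds for $k=1$; assume it holds for $k$. By (F1), the \Take of round $k$ responds as it would without $p$, so it returns $x_k$. By (F2), the \Steal responds as it would without the owner, so it returns $x_k$ too. Since $x_{k+1}\ne x_k$, the two operations belong to the same class. That class contains the \Take, so it follows $\Put(x_{k+1})$. The queue thus goes from $x_k$ to $x_kx_{k+1}$ to $x_{k+1}$, which proves the claim. In particular, the execution is $2$-bounded.

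Let $\mu_k$ be the memory state at the start of round $k$. Let $\mu_k^*$ be the memory state that would result if $p$ instead completed its \Steal alone from that point. By (F2), a register written by this \Steal has the same value in $\mu_k^*$ and in $\mu_{k+1}$. Any other register has the same value in $\mu_k^*$ and in $\mu_k$. Hence
\begin{equation}\label{eq:mix}
\text{every register has in $\mu_k^*$ the value that it has in $\mu_k$ or in $\mu_{k+1}$.}
\end{equation}
In the alternative execution leading to $\mu_k^*$ the queue ends up empty, so a \Steal that $q$ runs alone afterwards returns \epty. Call this operation $op_k$.

We now choose rounds $k_1<\dots<k_r$, with $r\ge1$, that have the same pair $(\mu_k,\mu_{k+1})$, where $r$ is at least the number of reads in the read phase of $op_{k_1}$. For item~1 this is possible because some pair occurs infinitely often. For item~2, some pair occurs $t$ times within the first $tS^2$ rounds.

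Stop after round $k_r$ and add a \Steal of $q$, invoked at the start of round $k_1$. Schedule its $j$-th read at the start or at the end of round $k_j$, whichever gives the value read by the $j$-th read of $op_{k_1}$. By~\eqref{eq:mix} one of the two does. Thus $q$ executes the same read phase as $op_{k_1}$, and by (F1) the rounds are unaffected. Let $q$ execute its write phase after round $k_r$.

If this \Steal has no \RAW pattern, then it returns \epty, by (F2). It is therefore alone in its class and does not change the queue. Deleting it from a set-linearization gives a set-linearization of the execution without it, in which the queue is empty at some point after $\Put(x_1)$. This contradicts the claim.

So either a \Steal of $p$ or the \Steal of $q$ has a \RAW pattern, which proves item~1. In the setting of item~2, we have extended an arbitrary quiescent $2$-bounded execution to another one by a segment of the required kind. Repeating the construction proves item~2.
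\end{proof}

\subsection{Finite Memory with Rare Fences}

We now show that the exponential interval in Theorem~\ref{thm:main} can be achieved. The algorithm \LEASE, in Figure~\ref{fig:alg}, stores task indices modulo a constant $M$. The difficulty is that a thief may sleep while the indices wrap around, and then write an index that looks recent or combine reads made far apart.

Each thief therefore works under a numbered \emph{lease}. The owner records the last lease it has seen from each thief, together with the \emph{age} of that lease, measured in insertions. Ages stop growing at $L$, so they never wrap around. A thief that extracts a task writes a \emph{mark} containing its lease and the index of the task. A mark whose lease has reached age $L$ is ignored (Line~3), which is safe because its task has already left the queue.

A thief that finds its lease at least $W$ insertions old announces a new one before it goes on reading (Lines~15--18). This is the only \RAW pattern in the algorithm. The thief then reads the marks and the owner's register (Lines~19--20). If its lease has aged by more than $K$ in the meantime, what it has read may be inconsistent. In that case, however, the owner's register holds a task that was both inserted and extracted during the \Steal, and multiplicity allows the thief to return it (Line~21). Otherwise, the thief computes how many tasks are left and marks the first one (Lines~22--24).

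\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\begin{tabbing}
(00)\ \ \=xx\=xx\=xx\=\kill
\textbf{Constants:} $W>K$, \ $L=W+2K$, \ $M=W+3K$\\[3pt]
\textbf{Shared Variables} (numeric fields are initially $0$, marks are initially $\bot$):\\
\> $O$: register of the owner, with fields $tail\in\mathbb Z_M$, $size\in\{0,\dots,K\}$, $task[0..K]$,\\
\>\> and, for each thief $p_j$, $seen[j]\in\mathbb Z_4$ and $age[j]\in\{0,\dots,L\}$\\
\> $R[j]$: register of thief $p_j$, with fields $lease\in\mathbb Z_4$ and $mark\in(\mathbb Z_4\times\mathbb Z_M)\cup\{\bot\}$\\[3pt]
\textbf{Persistent Local Variables:}\\
\> the owner keeps a copy $o$ of $O$; thief $p_i$ keeps a copy $(lease,mark)$ of $R[i]$\\[3pt]
\textbf{Functions:}\\
\> $\Collect()$ reads $R[1],\dots,R[n-1]$ in any order and returns their values\\
\> $\Age(o)$, for thief $p_i$, is $o.age[i]$ if $o.seen[i]=lease$, and $0$ otherwise\\[3pt]
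\textbf{Function} $\Left(o,r)$:\\
(01)\> $k\gets o.size$\\
(02)\> \textbf{for each} $j$ such that $r[j].mark$ is a pair $(l,c)$ \textbf{do}\\
(03)\>\> \textbf{if} $l=o.seen[j]+1$ \textbf{or} ($l=o.seen[j]$ \textbf{and} $o.age[j]<L$)\\
\>\>\> \textbf{then} $k\gets\min\{k,\ (o.tail-c)\bmod M\}$\\
(04)\> \textbf{return} $k$\\[3pt]
\textbf{Operation} $\Put(x)$:\\
(05)\> $r\gets\Collect()$; \ $k\gets\Left(o,r)$\\
(06)\> \textbf{if} $k=K$ \textbf{then return} \textsf{false}\\
(07)\> $o.task\gets(x,o.task[0],\dots,o.task[K-1])$; \ $o.tail\gets o.tail+1$; \ $o.size\gets k+1$\\
(08)\> \textbf{for each} thief $p_j$ \textbf{do}\\
(09)\>\> \textbf{if} $r[j].lease=o.seen[j]$ \textbf{then} $o.age[j]\gets\min\{L,o.age[j]+1\}$\\
(10)\>\> \textbf{else} $o.seen[j]\gets r[j].lease$; \ $o.age[j]\gets1$\\
(11)\> $O.\Write(o)$; \ \textbf{return} \textsf{true}\\[3pt]
\textbf{Operation} $\Take()$:\\
(12)\> $r\gets\Collect()$; \ $k\gets\Left(o,r)$\\
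(13)\> \textbf{if} $k=0$ \textbf{then return} \epty\\
(14)\> $o.size\gets k-1$; \ $O.\Write(o)$; \ \textbf{return} $o.task[k-1]$\\[3pt]
\textbf{Operation} $\Steal()$ of $p_i$:\\
(15)\> $g\gets\Age(O.\Read())$\\
(16)\> \textbf{if} $g\ge W$ \textbf{then}\\
(17)\>\> \textbf{if} $mark$ is not of the form $(lease,\cdot)$ \textbf{then} $mark\gets\bot$\\
(18)\>\> $lease\gets lease+1$; \ $g\gets0$; \ $R[i].\Write(lease,mark)$\\
(19)\> $r\gets\Collect()$\\
(20)\> $o\gets O.\Read()$\\
(21)\> \textbf{if} $\Age(o)>g+K$ \textbf{then return} $o.task[K]$\\
(22)\> $k\gets\Left(o,r)$\\
(23)\> \textbf{if} $k=0$ \textbf{then return} \epty\\
(24)\> $mark\gets(lease,\ o.tail-k+1)$; \ $R[i].\Write(lease,mark)$; \ \textbf{return} $o.task[k-1]$
\end{tabbing}
\end{minipage}}
\caption{\LEASE: work-stealing with multiplicity and capacity $K$ in finite memory.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:alg}
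Let $n\ge2$, $W>K\ge1$, and let $U$ be finite. \LEASE is a wait-free set-linearizable \Read/\Write algorithm for work-stealing with multiplicity and capacity $K$. It uses $n$ registers with $(K+1)\lceil\log_2|U|\rceil+O(n\log W)$ bits in total, and every operation takes at most $n+3$ steps. \Put and \Take are fence-free. In an execution with $m$ successful \Put operations, at most $\lfloor m/W\rfloor$ \Steal operations of each thief have a \RAW pattern.
\end{theorem}

\begin{proof}
The bounds on steps and space can be read off the pseudocode. \Put and \Take consist of reads followed by at most one write, and so does a \Steal that skips Line~18. Fix a finite execution. By wait-freedom we may assume that it is quiescent. In the analysis we use the true integer values of all counters, before reduction modulo $4$ or $M$.

At any moment, let $T$ be the number of \Put operations that have written to $O$, and let $x_1,\dots,x_T$ be their tasks. Then $O.task[d]=x_{T-d}$ for $0\le d\le K$ with $d<T$, and $O.size\le\min\{K,T\}$. Define the \emph{base} as $\beta=T-O.size$, so that $\beta\ge T-K$.

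\medskip\noindent\emph{Leases.}
For a given thief, let $\rho$ be the lease in its register and $\sigma$ its entry in $O.seen$. The thief increments $\rho$ only after finding $\sigma=\rho$, and the owner sets $\sigma$ to a value of $\rho$ that it has read. Hence $\sigma\le\rho\le\sigma+1$ at all times. By Line~17, a mark in the thief's register has lease $\rho$ or $\rho-1$, and a mark with lease $\lambda$ is erased only when $\rho$ becomes $\lambda+2$. So the comparisons modulo $4$ in \Age and in Lines~9 and~17 are exact.

The \emph{origin} $s$ of a lease is the value of $T$ just before the write of the \Put that first records it in $O.seen$. If no \Put records it, $s$ is the final value of $T$, and the initial lease has origin $0$. Let $T_w$ be the value of $T$ when the lease is written, with $T_w=0$ for the initial lease. After that write, at most one \Put can write to $O$ without having read the lease. Hence
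\[
T_w\le s\le T_w+1 .
\]
Until the lease is recorded, $T\le s$. While it is the recorded lease, its age is $\min\{L,T-s\}$. For the holder of the lease, therefore, $\Age(O)=\min\{L,\max\{0,T-s\}\}$.

It follows that the next lease is written only when $T\ge s+W\ge T_w+W$. This proves the bound on the number of \RAW patterns.

\medskip\noindent\emph{Late and timely steals.}
Consider a \Steal, and let $s$ be the origin of the lease it holds in Line~19. Let $T_1$ be the value of $T$ at its write in Line~18 if there is one, and at its read in Line~15 otherwise. Let $T_2$ be the value of $T$ at its read in Line~20. In both cases $s\le T_1+1$, and in Line~21 we have $g=\max\{0,T_1-s\}<W$. The \Steal is \emph{late} if it returns in Line~21, and \emph{timely} otherwise.

For a late \Steal, $T_2-s>g+K$, and hence
\begin{equation}\label{eq:late}
T_2>T_1+K .
\end{equation}
For a timely one, $\Age(o)\le g+K<L$, so $T_2\le s+g+K$. This gives
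\begin{equation}\label{eq:timely}
T_2\le T_1+K+1\qquad\text{and}\qquad T_2<s+W+K .
\end{equation}
A mark created in Line~24 has index $c=T_2-k+1$ with $1\le k\le K$. Since $T_2\ge s-1$,
\begin{equation}\label{eq:mark}
s-K\le c<s+W+K .
\end{equation}

\medskip\noindent\emph{Marks are decoded correctly.}
Consider a call $\Left(o,r)$ made by the owner or by a timely \Steal. Its \emph{reference point} is the end of the collect for the owner, and the read in Line~20 for a thief. At that point $O=o$. Let $T$, $\beta$ and $\sigma$ be the values given by $o$, where $\sigma$ refers to a thief $p_j$. Let $\rho$ be the lease in $r[j]$.

We have $\rho\le\sigma+1$, because this inequality held when $R[j]$ was read and $\sigma$ never decreases. We also have $\sigma\le\rho+1$. For the owner this is clear, as $O$ does not change during its collect. For a \Steal, suppose $\sigma\ge\rho+2$. Lease $\rho+1$ was written after $R[j]$ was read, so its origin is at least $T_1$. Lease $\rho+2$ was then written after at least $T_1+W$ insertions, and a later \Put recorded it. Thus $T_2\ge T_1+W+1\ge T_1+K+2$, contradicting~\eqref{eq:timely}.

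Suppose $r[j]$ contains a mark with lease $\lambda$, origin $s$ and index $c$. Then $\sigma-2\le\lambda\le\sigma+1$, so the comparisons modulo $4$ in Line~3 are exact. Also $c\le T$, since the mark was created before the reference point. There are two cases of interest.
\begin{itemize}
\item The mark passes the test in Line~3. Then either $\lambda=\sigma+1$ and $T\le s$, or $\lambda=\sigma$ and $T<s+L$. By~\eqref{eq:mark}, $0\le T-c<L+K=M$, so Line~3 computes exactly $T-c$.
\item The mark fails the test although $\lambda\ge\sigma$. Then $\lambda=\sigma$ and $T\ge s+L$. By~\eqref{eq:mark}, $c<T-K\le\beta$.
\end{itemize}
Let $k$ be the result of the call and set $h=T-k$. We conclude that $h$ is the maximum of $\beta$ and the indices of the marks that pass the test, and that $h\ge c$ for every collected mark with $\lambda\ge\sigma$. A successful \Put sets the base to $h$ and a successful \Take sets it to $h+1$. So the base never decreases.

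\medskip\noindent\emph{No mark is missed.}
We claim that $h\ge c$ for every index $c$ that $p_j$ wrote in Line~24 before the collect read $R[j]$. The proof is by induction on the calls, ordered by reference point. The collects of $p_j$ include $R[j]$, and its new mark has index $h+1$. By induction, then, the indices it has written so far are increasing. It thus suffices to consider the last such mark; let $\lambda$ be its lease.

If $\lambda\ge\sigma$, then $\rho\le\lambda+1$, so the mark has not been erased. It is in $r[j]$, and $h\ge c$ as shown above. If $\lambda<\sigma$, consider the \Put that recorded lease $\lambda+1$, which wrote to $O$ before our reference point. It read $R[j]$ after the mark was written, so by induction it set the base to at least $c$. Hence $h\ge\beta\ge c$, and the claim holds.

\medskip\noindent\emph{Set-linearization.}
Say that the write in Line~14 or in Line~24 \emph{has index} $h+1$. Let $H$ be the largest index written so far, initially $0$. Clearly $H\le T$. By induction, $\beta\le H$ at all times, and $h\le H$ at the reference point of every call. The index written by a \Take is at most the base from then on. Together with the last claim, this gives
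\begin{equation}\label{eq:sandwich}
H\text{ at the start of the collect}\ \le\ h\ \le\ H\text{ at the reference point}.
\end{equation}
In particular, $H$ grows in steps of one. We let $x_{H+1}\cdots x_T$ be the state of the queue, and we place the operations as follows.
\begin{itemize}
\item A successful \Put is placed at its write. Just before the write, the queue has $T-H\le T-h=k<K$ tasks. So the queue never has more than $K$ tasks.
\item A \Put that returns \textsf{false} is placed at the start of its collect. There $T-H\ge T-h=K$, so the queue is full.
\item An operation that returns \epty is placed at its reference point. There $T=h\le H$, so the queue is empty.
\item Every other operation returns $x_e$, where $e=h+1$ in Lines~14 and~24, and $e=T_2-K$ in Line~21. The operations with the same $e$ form one class, placed at the step in which $H$ becomes $e$.
\end{itemize}
The step in the last item lies within each operation of the class. For Lines~14 and~24, we have $H<e$ at the start of the collect by~\eqref{eq:sandwich}, and $H\ge e$ after the write. For a late \Steal, we have $H\le T_1<e$ at its invocation by~\eqref{eq:late}, and $H\ge\beta\ge T_2-K=e$ in Line~20. The operations of a class thus overlap, so they belong to distinct processes.

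Each increment of $H$ is made by an operation of the corresponding class, and that class returns the first task of the queue. Every class is placed within all of its operations, so the real-time order is respected. Hence the execution is set-linearizable.
\end{proof}

\begin{remark}
Fix $n\ge3$, $K\ge2$, a finite $U$, and a bound $t\ge n+3$ on the step complexity. By Theorems~\ref{thm:main} and~\ref{thm:alg}, the least worst-case number of \RAW patterns per insertion that \Steal can achieve with $B$ bits of shared memory is $2^{-\Theta(B)}$ as $B\to\infty$.
\end{remark}

\section{Fences among Writes}\label{sec:writes}

The proof of Theorem~\ref{thm:main} relies on a thief whose reads are spread over a long time. In this section we remove that possibility and show that delayed writes alone are already expensive.

The tool is the following lemma, which is also used in Section~\ref{sec:weak}. Intuitively, after a long enough history the memory can show a thief nothing new. Whatever the thief would read in the future, it could have read in the past.

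\begin{lemma}\label{lem:replay}
Let $\mathcal E$ be a set of finite executions that contains the empty one. Suppose that its members end in finitely many distinct memory states, and that each member can be extended to a quiescent member without new invocations. Then there are segments $S_{n-1},\dots,S_1$ such that, for each $i$ and with $E_i=S_{n-1}\cdots S_i$ and $E_n$ empty:
\begin{enumerate}
\item $E_i$ is a quiescent member of $\mathcal E$, and only $p_0,\dots,p_{i-1}$ appear in $S_i$;
\item if $E_iF\in\mathcal E$ and only $p_0,\dots,p_{i-1}$ appear in $F$, then $S_i$ has a prefix $S'$ such that $E_{i+1}S'\in\mathcal E$ ends in the same memory state as $E_iF$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $S_i$ for $i=n-1,\dots,1$. Consider the segments $S$ of $p_0,\dots,p_{i-1}$ with $E_{i+1}S\in\mathcal E$. Say that $S$ \emph{visits} a memory state if some $E_{i+1}S'\in\mathcal E$, with $S'$ a prefix of $S$, ends in that state. Choose an $S$ that visits as many states as possible, and extend it to $S_i$ by completing its pending operations. If item~2 failed for some $F$, then $S_iF$ would visit more states than $S$.
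\end{proof}

Thief $p_i$ is idle from the beginning of $S_i$ on. Suppose that it would execute a certain \Steal if it ran alone after $E_iF$. By (F1), we can insert the read phase of that \Steal in $S_i$, right after $S'$, and nobody notices. If the \Steal has no \RAW pattern, then by (F2) we can release its write phase at any later time, in any continuation. We call this \emph{planting} the \Steal.

Call an execution \emph{tidy} if no read phase of a \Take or \Steal, and no write phase of a \Steal, is interrupted by another process or cut by the end of the execution.

\begin{theorem}\label{thm:batches}
Let $n\ge2$, and let $\mathcal A$ be an algorithm for work-stealing with multiplicity that is set-linearizable in tidy $2$-bounded executions. Suppose that finitely many memory states occur in those executions, that \Steal has no \RAW patterns, and that \Take uses $f$ batches. Then $f\ge n$.
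\end{theorem}

\begin{proof}
Suppose $f\le n-1$. The plan is to spend one thief to hide each batch of a \Take.

Apply Lemma~\ref{lem:replay} to the tidy $2$-bounded executions. Extend $E_1$ to an execution $E$ in which the owner drains the queue and executes $\Put(a)$ and $\Put(b)$, with $a\ne b$. In every set-linearization of every execution below, the queue is empty just before this $\Put(a)$, and no other tasks are inserted afterwards. A \Take whose read phase is executed right after $E$ returns $a$. Call it the \emph{pivot}, and let $X_1,\dots,X_f$ be its batches.

For $i=0,\dots,f$ we construct a tidy execution $G_i$ with three parts:
\begin{enumerate}
\item[(a)] $E$, with a \Steal of $p_j$ planted in $S_j$ for each $j\le i$;
\item[(b)] the read phase of the pivot and its batches $X_1,\dots,X_{f-i}$;
\item[(c)] the write phases $Y_1,\dots,Y_i$ of the planted operations.
\end{enumerate}
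We maintain the following invariant.
\begin{quote}
$(*)$ No planted \Steal returns $a$. Neither does a \Steal that any thief runs alone after $G_i$.
\end{quote}
It holds for $G_0$, because there the pivot has only to return, and so the next \Steal gets $b$.

Let $i<f$ and assume $(*)$ for $G_i$. Extend $G_i$ to $G_i^+$ by letting $p_{i+1}$ run a \Steal alone, with write phase $Y_{i+1}$. By $(*)$ this \Steal returns $b$ or \epty, and in both cases the queue is empty after its class. Consequently,
\begin{equation}\label{eq:second}
\text{if after $G_i^+$ the owner completes the pivot and runs another \Take, it gets \epty.}
\end{equation}
Only $p_0,\dots,p_i$ appear in $G_i$ after $E_{i+1}$. We can therefore plant this \Steal of $p_{i+1}$ in $S_{i+1}$, which defines $G_{i+1}$.

Suppose that $(*)$ fails for $G_{i+1}$, so that a \Steal of some thief $q$ running alone after $G_{i+1}$ returns $a$. Split the batch $X_{f-i}$ into the set $X'$ of writes to registers that are written in $Y_1,\dots,Y_{i+1}$, and the set $X''$ of the remaining writes. Consider the execution that follows $G_{i+1}$ through parts (a) and (b) and continues with
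\[
X',\quad Y_1,\dots,Y_{i+1},\quad\text{the read phase of a \Steal of }q,\quad X''.
\]
All of $X'$ has been overwritten when $q$ reads. So $q$ sees the same memory as after $G_{i+1}$, and its \Steal will return $a$. The writes in $X''$ commute with $Y_1,\dots,Y_{i+1}$, so after $X''$ the memory and the owner are in the same states as after $G_i^+$. Let the owner complete the pivot and run another \Take, which returns \epty by~\eqref{eq:second}. Then let $q$ finish.

This execution is tidy and $2$-bounded. Since the last \Take returns \epty, some class removes $b$, and it comes after the class that removes $a$. The latter contains the \Steal of $q$, which was invoked after $\Put(b)$. Only the planted operations can belong to the class that removes $b$. But all of them returned before the \Steal of $q$ was invoked, a contradiction. Hence $(*)$ holds for $G_{i+1}$.

In $G_f$ the pivot has executed only its read phase, so by (F1) we can delete it. Then no operation can remove $a$, and a \Steal that runs alone afterwards must return $a$. This contradicts $(*)$.
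\end{proof}

In a tidy execution of such an algorithm, each \Take and \Steal responds as if it had run alone from its invocation. Theorem~\ref{thm:batches} therefore also covers algorithms in which these operations may abort whenever another process takes a step during them.

\section{Work-Stealing with Weak Multiplicity in Finite Memory}\label{sec:weak}

The preceding proofs do not apply to weak multiplicity, which allows a task to be extracted again much later. Still, \textsf{WS-WMULT} depends on its unbounded counter in two ways. We first consider its constant step complexity and then its freedom from fences.

\subsection{Step Complexity}

If \Take inspects few registers, it cannot check the work of every thief. Delayed writes can then convince it that a task has been stolen when it has not.

\begin{theorem}\label{thm:steps}
Let $\mathcal A$ be a sequentially-exact algorithm for work-stealing with weak multiplicity that is linearizable in $K$-bounded executions. Suppose that finitely many memory states occur in those executions and that \Steal has no \RAW patterns. Then, in some sequential $K$-bounded execution, a \Take accesses at least $\min\{K,n-1\}$ distinct registers.
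\end{theorem}

\begin{proof}
Let $k=\min\{K,n-1\}$. Apply Lemma~\ref{lem:replay} to the quiescent sequential $K$-bounded executions. Extend $E_1$ to $E$ by letting the owner drain the queue and insert $k$ tasks. After $E$, let $p_1,\dots,p_k$ each run a \Steal, in this order, and then let the owner run a \Take. By sequential exactness, this \Take returns \epty.

Suppose that it accesses fewer than $k$ registers. For each of these registers, select the last of the $k$ thieves that wrote it after $E$, if there is one. Some thief $p_j$ is not selected.

For each $i\le k$, only $p_0,\dots,p_{i-1}$ take steps between $E_i$ and the \Steal of $p_i$. So that \Steal can be planted in $S_i$. Plant it for every $i\ne j$. After $E$, release the $k-1$ write phases in increasing order of $i$, and let the owner run a \Take. Each register it accessed before holds the same value as before, so it again returns \epty.

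In a linearization of this execution, $H=T$ at the \Take that ends the draining and also at the last \Take. Between them $T$ grows by $k$. Only the $k-1$ planted operations can increase $H$ in that interval, each by at most one. This is a contradiction.
\end{proof}

The \Take of \textsf{WS-WMULT} accesses two registers. Hence, for $n\ge4$ and $K\ge3$, the algorithm cannot be bounded by using a circular array and reducing its indices modulo a constant, however large.

\subsection{Fence-Free Algorithms}

We now allow any number of steps and require only that \Take be fence-free. Roughly speaking, the owner must then remember something about every value that a task can have. We need a lemma on automata. For a state $s$ and a word $u$, we write $su$ for the state reached from $s$ by reading $u$.

\begin{lemma}\label{lem:automaton}
Consider a deterministic finite automaton with alphabet $\Sigma$ and initial state $s_0$. Suppose that $s_0u\ne s_0ubv$ for every letter $b$ and all words $u,v$ that do not contain $b$. Then the automaton has at least $(4/3)^{|\Sigma|}$ states.
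\end{lemma}

\begin{proof}
For a state $s$, let $N(s)$ be the set of letters $b$ such that $sbv=s$ for some word $v$ without $b$. For $A\subseteq\Sigma$, call a nonempty set $C$ of states \emph{$A$-closed} if $sb\in C$ whenever $s\in C$ and $b\in A$. We claim that every $A$-closed set $C$ satisfies
\begin{equation}\label{eq:kraft}
\sum_{s\in C}2^{-|A\setminus N(s)|}\ge1 .
\end{equation}
We use induction on $|A|$; the case $A=\emptyset$ is trivial. Take $b\in A$ and let $A'=A\setminus\{b\}$. Since $C$ is $A'$-closed, it contains a minimal $A'$-closed set.

If it contains two, they are disjoint. By induction each contributes at least $1/2$ to the sum in~\eqref{eq:kraft}.

Otherwise it contains exactly one, say $C'$. The states reachable from any state of $C$ by words over $A'$ form an $A'$-closed subset of $C$, and so they include all of $C'$. In particular, every $s\in C'$ is reachable from $sb$ by a word over $A'$, which means that $b\in N(s)$. Thus $A\setminus N(s)=A'\setminus N(s)$ for $s\in C'$, and~\eqref{eq:kraft} follows by induction.

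The states reachable from $s_0$ by words over $A$ form an $A$-closed set. By hypothesis, each of them has $N(s)\subseteq A$. Summing~\eqref{eq:kraft} over all $A\subseteq\Sigma$ gives
\[
2^{|\Sigma|}\le\sum_s\ \sum_{A\supseteq N(s)}2^{-|A\setminus N(s)|}=\sum_s(3/2)^{|\Sigma\setminus N(s)|}\le\sum_s(3/2)^{|\Sigma|},
\]
where $s$ ranges over all states. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:universe}
Let $n\ge2$ and let $U$ be finite. Let $\mathcal A$ be a sequentially-exact algorithm for work-stealing with weak multiplicity that is linearizable in $2$-bounded executions. Suppose that \Steal has no \RAW patterns and that \Take is fence-free. Then at least $(4/3)^{|U|-1}$ pairs of a memory state and a local state of the owner occur in those executions. Hence the shared memory and the owner together need $\Omega(|U|)$ bits.
\end{theorem}

\begin{proof}
Fix $a\in U$ and let $\Sigma=U\setminus\{a\}$. For $b\in\Sigma$, the \emph{block} $D(b)$ is the segment in which the owner alone executes
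\[
\Put(a),\ \Put(b),\ \Take,\ \Take,\ \Take .
\]
The three extractions return $a$, $b$ and \epty. For a word $u$, let $D(u)$ be the concatenation of the blocks of its letters. The blocks define a deterministic automaton whose states are the pairs in the statement that occur between blocks. If it is finite and has fewer than $(4/3)^{|\Sigma|}$ states, then Lemma~\ref{lem:automaton} gives a letter $b$ and words $u,v$ without $b$ such that $D(u)$ and $D(ubv)$ end in the same pair. We derive a contradiction.

Let $p$ be a thief, and consider the sequential execution
\begin{equation}\label{eq:ref}
D(u),\ \Put(a),\ \Put(b),\ \Take,\ \Steal\text{ of }p,\ \Take .
\end{equation}
Its last three operations return $a$, $b$ and \epty. Let $X$ be the batch of the first of them, and let $Y$ be the write phase of the \Steal. Split $X$ into the set $X'$ of writes to registers written in $Y$, and the set $X''$ of the remaining writes.

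Let $E$ be the execution $D(ubv),\Put(a),\Put(b)$, with the read phase of that same \Steal inserted after the first \Take of the block $D(b)$. At the end of $E$, the memory and the owner are in the same states as after the last \Put of~\eqref{eq:ref}. The task $b$ has been inserted exactly twice, at some position $i$ and at the last position $j$, and position $j-1$ holds $a$. In any linearization of an extension of $E$, we have $H=j-2$ just before the last $\Put(a)$. We extend $E$ in two ways.

In the first extension, $p$ executes $Y$ and returns $b$. It then runs a second \Steal alone, which returns some $y$. The first \Steal cannot take position $j$, since no operation linearized before it takes position $j-1$. So it takes position $i$. The second \Steal then finds $H=j-2<T$, and it must take a position greater than $i$ and smaller than $j$. Hence $y$ is neither $b$ nor \epty.

In the second extension, the owner invokes \Take and executes its read phase. The execution continues with
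\[
X',\quad Y,\quad\text{the read phase of a second \Steal of }p,\quad X''.
\]
Since $Y$ overwrites $X'$, the second \Steal sees the same memory as in the first extension, so it will return $y$. After $X''$, the \Take returns $a$. The memory and the owner are now in the same states as before the last \Take of~\eqref{eq:ref}. Let the owner run another \Take, which therefore returns \epty, and then let $p$ finish.

Because the last \Take returns \epty, some operation takes position $j$ and returns $b$. As $y\ne b$, this can only be the first \Steal of $p$. The cursor of $p$ is then $j=T$, so its second \Steal must return \epty. This contradicts $y\ne\epty$.
\end{proof}

\section{Final Discussion}\label{sec:final}

Multiplicity removes the need for \RAW patterns only as long as fresh memory states are available. With three or more processes and finite memory, the patterns return, although they can be made exponentially rare in the number of bits. With weak multiplicity and no such patterns in \Steal, finite memory rules out constant step complexity, and a fence-free \Take needs memory exponential in the size of a task.

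These results assume that memory is managed by the algorithm's own instructions. A garbage collector that inspects the local variables of a suspended thief makes the thief's reads visible, and so it lies outside the model. On the algorithmic side, \LEASE keeps the whole queue in one wide register and takes a linear number of steps. Its purpose is to match the lower bound, and we have not evaluated it experimentally.

Three questions remain open. Does weak multiplicity have any sequentially-exact finite-memory algorithm without \RAW patterns? Theorems~\ref{thm:steps} and~\ref{thm:universe} restrict such an algorithm but do not exclude it. Do $O(n)$ batches suffice for tidy executions, matching Theorem~\ref{thm:batches}? Finally, do the lower bounds hold for LIFO extraction? Our proof of Theorem~\ref{thm:main} removes the oldest task while a newer one is waiting, which a stack does not allow.

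\end{document}
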